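# The Price of the Next-State Proxy: Regret Limits of State-Only Elliptical Bonuses in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for elliptical exploration bonuses use embeddings of state–action pairs, but many deep RL networks embed only states. CAE (Li, 2026) proposes the embedding of the next state as a proxy. We determine the cost of this substitution over $M$ episodes of a linear MDP with a fixed $d$-dimensional state embedding, $K$ actions, horizon $H$ and noisy rewards. We consider agents that add any quasi-convex function of the next state's embedding to the reward, refit a least-squares critic with greedy backups, and never give a lower-valued action a higher probability. For $K\ge5$, every such agent has regret
$$\Omega\Big(\min\Big\{M^{2/3}/(KH)^{1/3},\ \sqrt{\lceil K/2\rceil^{H-1}M}\Big\}\Big)$$
on some three-state MDP with $d=2$. Conversely, a capped next-state elliptical bonus with $\epsilon$-greedy actions attains $\widetilde O(dH^3K^{2/3}M^{2/3})$, and a second agent in the class attains $\sqrt{K^HM}$ up to polynomial and logarithmic factors. Among bounds polynomial in $d,K,H$, the optimal exponent of $M$ for this class is therefore exactly $2/3$. State–action bonuses give $1/2$, and so does a suitable state-only bonus once quasi-convexity is dropped.

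## 1 Introduction

Elliptical bonuses are among the few exploration devices used in both the theory and the practice of reinforcement learning (RL). In theory, they are computed from state–action features and give $\widetilde O(\sqrt M)$ regret in linear MDPs (Jin et al., 2020). In practice, they are often computed from a state embedding (Ash et al., 2022; Henaff et al., 2022).

CAE (Li, 2026) aims to connect the two. It computes the bonus from the critic's own embedding layers and states a $\widetilde O(\sqrt M)$ bound for state–action embeddings. Some critics embed only states, either because they estimate state values or because they have one output head per action. For these critics, CAE substitutes the embedding of the next state, or the state embedding concatenated with the action. A footnote asserts that the paper's conclusions carry over to state-value critics, but neither proxy is analyzed.

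There is a reason to hope that the next-state proxy is free. The bonus can bring the agent to unfamiliar states, and a randomized actor can try the actions there. Although $\epsilon$-greedy is wasteful, better actors attain $\sqrt M$ regret in contextual bandits with no bonus at all (Abe and Long, 1999; Foster and Rakhlin, 2020).

In this work, we show that this division of labor has a polynomial cost, even for a multi-head critic with a perfect embedding. A state can lie midway between two familiar states and still be the only place where some action is cheap to try. An elliptical bonus never favors that state over both of its neighbors. The agent must either pay for the action elsewhere or reach the midpoint by a long run of luck.

We make three contributions, all for linear MDPs with a fixed embedding and a refitted least-squares critic.

1. We prove a lower bound for $K\ge5$ that holds for every history-dependent quasi-convex state bonus and every order-preserving actor. It has order $M^{2/3}/(KH)^{1/3}$ once $H$ is at least logarithmic in $M$ (Theorem 1).
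2. We give upper bounds for both branches of the lower bound. The $M^{2/3}$ branch is attained by a capped version of CAE's next-state bonus (Theorems 2 and 3).
3. We locate the obstruction in the shape of the bonus. Without quasi-convexity, a state-only bonus gives $\sqrt M$ regret with a polynomial coefficient (Theorem 4).

## 2 Related Work

**Multi-armed bandits.** Inverse-gap weighting is an order-preserving actor with $\sqrt M$ regret (Abe and Long, 1999; Foster and Rakhlin, 2020). Theorem 3 applies this idea to whole trajectories, as Foster et al. (2021) do with policy covers. Paying for information is a known source of $M^{2/3}$ rates, for example in sparse linear bandits (Hao et al., 2020). In our example the information is available for free, but the agents under study cannot steer toward it.

**Provable exploration in RL.** Our upper bounds use the optimism and covering arguments of Jin et al. (2020). Taking uniform actions after covering the states is standard (Jiang et al., 2017). For MDPs of low Bellman rank, Dong et al. (2020) improved the resulting $M^{2/3}$ regret to $\sqrt M$. V-learning attains the square-root rate in tabular problems using state counts and a bandit algorithm at each state (Jin et al., 2021). Luo et al. (2021) build state-level bonuses from state–action statistics, as Theorem 4 does.

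**Limits of practical exploration.** Dithering without a bonus can take time exponential in the horizon (Osband et al., 2019; Dann et al., 2022). Theorem 2 shows that a state bonus removes this failure, so those examples do not settle our question. Recent lower bounds for elliptical optimism concern small confidence radii (Ben Yahmed et al., 2026) and gap dependence (Zhang et al., 2026), both with action-dependent features. To our knowledge, the optimal regret exponent for state-only elliptical bonuses was not known.

**Table 1.** Exponent of $M$ in regret bounds for linear MDPs that are polynomial in $d,K,H$. The last three rows use the critic of Definition 1.

| Bonus | Actor | Exponent | Source |
|---|---|---|---|
| State–action, elliptical | Greedy | $1/2$ | Jin et al. (2020) |
| State-only, any quasi-convex | Any order-preserving | at least $2/3$ | Theorem 1 |
| State-only, capped elliptical | $\epsilon$-greedy | $2/3$ | Theorem 2 |
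| State-only, unrestricted shape | Order-preserving | $1/2$ | Theorem 4 |

## 3 Methodology

We write $\|x\|_A=\sqrt{x^\top Ax}$. The letters $c$ and $C$ denote positive absolute constants.

### 3.1 Preliminary

An episodic MDP has a finite state space $\mathcal S$ of arbitrary size, $K\ge2$ actions and horizon $H$. At step $h$ of episode $m$, the agent sees $s_h^m$, plays $a_h^m$, receives a possibly random reward $r_h^m\in[0,1]$ and moves to $s_{h+1}^m$. Rewards and transitions may depend on $h$. The optimal value functions are $V_h^*$ and $Q_h^*$.

The agent knows a fixed embedding $\phi:\mathcal S\to\mathbb R^d$. Its critic has one linear head for each step and action.

### 3.2 Next-State Agents

A function $f:\mathbb R^d\to\mathbb R$ is *quasi-convex* if $f(tx+(1-t)y)\le\max\{f(x),f(y)\}$ for all $x,y$ and $t\in[0,1]$.

**Definition 1 (Next-state agent).** Before each episode, the agent constructs bonuses $b_h$ and action values $Q_h$. Write
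$$V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0,\qquad W_h=V_h+b_h .$$
All choices may be randomized and may depend on the entire history, subject to three rules.

- **Bonus.** $b_h(s)=f_h(\phi(s))$ for some quasi-convex $f_h$.
- **Critic.** $Q_h(s,a)=\theta_{h,a}^\top\phi(s)$, where $\theta_{h,a}$ is any minimizer of the Bellman loss
$$\sum_{i<m:\ a_h^i=a}\big(\theta^\top\phi(s_h^i)-r_h^i-W_{h+1}(s_{h+1}^i)\big)^2 \tag{1}$$
subject to $\theta^\top\phi(s)\in I_h$ for all $s$. Here $I_h$ is any closed interval containing $[\min W_{h+1},\,1+\max W_{h+1}]$. The choice $I_h=\mathbb R$ gives ordinary least squares.
- **Actor.** At every step, conditionally on everything so far, $Q_h(s,a)>Q_h(s,a')$ implies $\pi(a\mid s)\ge\pi(a'\mid s)$. We call such an actor *order-preserving*.

The bonus rule includes CAE's UCB bonus $\alpha\|\phi\|_{A^{-1}}$ and its Thompson Sampling bonus $\alpha\,\Delta\theta^\top\phi$. It also includes the linear projection of CAE+, a cap, and any positive rescaling chosen before the episode. The actor rule includes greedy, $\epsilon$-greedy, softmax and inverse-gap weighting, with temperatures that vary across states and episodes.

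The lower bound tolerates deviations from these rules. A **$(\xi,D)$-approximate** next-state agent may change each $Q_h(s,a)$ by at most $\xi$ after fitting it. It may also declare an episode *irregular* before it starts and then act arbitrarily, provided the expected number of irregular episodes is at most $D$.

### 3.3 Three Agents

Set
$$B_h=1+(H-h)(H+1),\quad B=H^2,\quad \iota=\log(2dKHM),\quad \Gamma=C_1B^2Kd^2\iota,\quad E=2\Gamma Kd\iota,$$
where $C_1$ is a large absolute constant. In episode $m$, let
$$A_h=I+\sum_{i<m}\phi(s_h^i)\phi(s_h^i)^\top ,$$
and define $A_{h,a}$ in the same way using only the episodes with $a_h^i=a$. Put
$$u_h(s,a)=\sqrt\Gamma\,\|\phi(s)\|_{A_{h,a}^{-1}},\qquad \Delta_h(s,a)=V_h(s)-Q_h(s,a).$$

> **Algorithm 1.** Before each episode, set $W_{H+1}=0$. For $h=H,\dots,1$:
> 1. Fit $Q_h$ by Equation 1 with $I_h=[0,B_h]$.
> 2. Set $W_h(s)=\max_a\{Q_h(s,a)+w_h(s,a)\}$ and $b_h=W_h-V_h$.
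>
> Then run the actor for one episode.

The three agents differ in $w_h$ and in the actor.

- **Agent I** uses $w_h(s,a)=\min\{H,\alpha\|\phi(s)\|_{A_h^{-1}}\}$, so $b_h$ is CAE's next-state UCB bonus with a cap. It is $\epsilon$-greedy, with $\epsilon=\min\{1,d(K^2\iota^2/M)^{1/3}\}$ and $\alpha=\sqrt{5K\Gamma/\epsilon}$.
- **Agent II** uses $w_h=0$. It draws $U$ uniformly from $(0,1)$ once per episode and plays uniformly on $\{a:\Delta_h(s,a)\le\epsilon/U\}$, with $\epsilon=\sqrt{K^HHE/M}$.
- **Agent III** uses $w_h=\min\{H,u_h\}$. It finds a maximizer $a^+$ of $Q_h(s,\cdot)+w_h(s,\cdot)$ and plays uniformly on $\{a:Q_h(s,a)\ge Q_h(s,a^+)\}$.

Since $0\le w_h\le H$, all targets at step $h$ lie in $[0,B_h]$. Agents I and II are next-state agents. Agent III obeys the critic and actor rules, but its bonus need not be quasi-convex.

## 4 Theoretical Analysis

**Definition 2 (Cumulative regret).**
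$$R_M=\mathbb E\sum_{m=1}^M\Big(V_1^*(s_1^m)-\sum_{h=1}^Hr_h^m\Big).$$

**Assumption 1.** For every $h$, $a$ and $W:\mathcal S\to\mathbb R$, the function $s\mapsto\mathbb E[r_h+W(s_{h+1})\mid s_h=s,a_h=a]$ is linear in $\phi(s)$.

This says that the MDP is linear in the features $\phi(s)\otimes e_a$, so the critic can represent every Bellman backup exactly.

**Assumption 2.** $\|\phi(s)\|_2\le1$ for all $s$, and $\|\theta\|_2\le\sqrt d\,\max_s|\theta^\top\phi(s)|$ for all $\theta$.

By John's theorem, this normalization can always be arranged by a linear change of coordinates on the span of the embeddings.

**Theorem 1.** *Let $K\ge5$, $H\ge2$ and*
$$\rho=\min\Big\{\frac{M^{2/3}}{(KH)^{1/3}},\ \sqrt{\lceil K/2\rceil^{H-1}M}\Big\}.$$
*There is an embedding of three states in $\mathbb R^2$ for which every next-state agent has $R_M\ge c\rho$ on some MDP satisfying Assumptions 1 and 2. The MDP has a fixed initial state, deterministic transitions and noisy rewards. The same holds for $(\xi,D)$-approximate agents with $\xi\le c\rho/(MH)$ and $D\le\rho$.*

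**Theorem 2.** *Under Assumptions 1 and 2, Agent I has $R_M\le C\,dH^3(K\iota M)^{2/3}$.*

**Theorem 3.** *Under Assumptions 1 and 2, Agent II has $R_M\le C\,d^{3/2}H^{7/2}K\iota^2\sqrt{K^HM}$.*

**Theorem 4.** *Under Assumptions 1 and 2, Agent III has $R_M\le C\,(dK)^{3/2}H^3\iota\sqrt M$.*

For $K\ge5$ and embeddings of dimension at most $d$, where $d\ge2$, Theorems 1–3 show that the best worst-case regret of a next-state agent is
$$\min\big\{M^{2/3},\ (\Theta(K))^{H/2}\sqrt M\big\}$$
up to factors polynomial in $d,K,H$ and $\log M$.

In particular, take $K=5$ and $H=2+\lceil\log_3M\rceil$ in Theorem 1. No next-state agent can satisfy a bound $\mathrm{poly}(d,K,H)\,M^\gamma$ with $\gamma<2/3$, and Theorem 2 attains $\gamma=2/3$.

The loss needs both a long horizon and an embedding that generalizes across states. For bounded $H$, Theorem 3 gives $\sqrt M$ regret. If the embeddings are linearly independent, as in a tabular problem, then every bonus extends to a linear function on $\mathbb R^d$. Agent III is then a next-state agent, and Theorem 4 gives $\sqrt M$ regret.

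## 5 The Hard MDP

Fix $\delta\in(0,1/32]$. The states are $\mathsf L,\mathsf C,\mathsf R$, with
$$\phi(\mathsf L)=(1,0),\qquad\phi(\mathsf C)=(\tfrac12,\tfrac12),\qquad\phi(\mathsf R)=(0,1).$$
Every episode starts at $\mathsf C$. One action is called *stay*. Each of the other $K-1$ actions is an *exit* with a type $(x,y)\in\{\mathsf L,\mathsf R\}^2$. Let $k=\lceil K/2\rceil$. We assign types so that all four occur and each destination $y$ has at least $k-1$ exits.

| Action | Reward at $\mathsf L$ | Reward at $\mathsf C$ | Reward at $\mathsf R$ | Next state |
|---|---|---|---|---|
| Exit $(\mathsf L,y)$ | $5/8$ | $1/2$ | $3/8$ | $y$ |
| Exit $(\mathsf R,y)$ | $3/8$ | $1/2$ | $5/8$ | $y$ |
| Stay | $5/8-\delta/H$ | $5/8-\delta/H$ | $5/8-\delta/H$ | $\mathsf C$ |

Step $H$ differs in two ways. All actions lead to $\mathsf C$, and stay pays a Bernoulli reward of mean $1/2+2\delta$ in every state. Call this MDP $\mathcal M_\delta$.

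Mean rewards are linear in $\phi$, constants are linear in $\phi$, and the next state depends only on the action. Hence Assumption 1 holds. Assumption 2 is immediate.

Put $v_h=\frac12+\frac58(H-h)$. Backward induction gives, for every exit $a$,
$$Q_h^*(s,a)=v_h+r(s,a)-\tfrac12,\qquad Q_h^*(s,\text{stay})=v_h+\delta(1+h/H).$$
Thus $V_h^*(\mathsf L)=V_h^*(\mathsf R)=v_h+\frac18$, and staying throughout is optimal. The gaps $V_h^*-Q_h^*$ satisfy:

- **(G1)** An exit at $\mathsf C$ has gap between $\delta$ and $2\delta$.
- **(G2)** Stay at $\mathsf L$ or $\mathsf R$ has gap at least $1/16$.
- **(G3)** At $x\in\{\mathsf L,\mathsf R\}$, exits of type $(x,y)$ have gap zero, and every gap is at most $1/4$.

The proof rests on the following mechanism. With constant probability, the critic underestimates the final reward of stay after about $\delta^{-2}$ samples. No quasi-convex bonus can offset this error, and stay then ranks below many exits at every step. A correction takes about $\delta^{-2}$ further samples. Each requires either a run of exponentially unlikely choices or a constant payment at $\mathsf L$ or $\mathsf R$. Leaving the error in place costs $\delta$ per episode. Appendix A makes this precise.

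## 6 Conclusion

For least-squares critics in linear MDPs with a fixed embedding, the next-state proxy supports sub-linear regret with polynomial coefficients, but it raises the exponent from $1/2$ to $2/3$. No quasi-convex redesign of the bonus and no order-preserving actor avoids this. Keeping one Gram matrix per action restores the square-root rate, even when the bonus is still paid on states.

## Appendix A: Proof of Theorem 1

We generate the noise in $\mathcal M_\delta$ from three independent tapes $(X_{s,j})_{j\ge1}$ of i.i.d. Bernoulli$(\frac12+2\delta)$ variables. The $j$-th play of stay in state $s$ at step $H$ pays $X_{s,j}$. Let $N_s$ count these plays before the current episode, and put
$$S_s(j)=\sum_{i\le j}\big(X_{s,i}-\tfrac12+\delta\big).$$

Call a pair $(h,a)$ *noiseless* if $2\le h\le H$ and $(h,a)\ne(H,\text{stay})$. An episode is:

- *resolved* if every noiseless pair was played in at least two different states before it;
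- *low* if $S_{\mathsf C}(N_{\mathsf C})+2\max\{S_{\mathsf L}(N_{\mathsf L}),S_{\mathsf R}(N_{\mathsf R})\}<0$ when it starts;
- *straight* if it plays stay at every step;
- *costly* if it plays stay at $\mathsf L$ or $\mathsf R$ at some step;
- a *probe* if it plays stay at $\mathsf C$ at step $H$.

Before step $H$, only stay leads to $\mathsf C$. Every probe is therefore straight or costly.

*Proof of Theorem 1.* Take the constants $p_0,n_0$ of Lemma 3 and set $C_0=\max\{260/p_0,n_0\}$.

Suppose first that $\rho^2<8C_0M$. Every algorithm has regret at least $c\sqrt M$ on some $K$-armed Bernoulli bandit (Auer et al., 2002). Place that bandit at step $H$, with state-independent rewards, zero earlier rewards and all transitions leading to $\mathsf C$. This proves the theorem in this case.

Otherwise, set
$$n=\lceil C_0M^2/\rho^2\rceil,\qquad\delta=\frac1{32\sqrt n}.$$
Since $\rho\le M$, we have $n_0\le n\le2C_0M^2/\rho^2\le M/4$, and hence $\delta\ge\rho/(32\sqrt{2C_0}M)$. If the constant in the theorem is small enough, then $\xi\le\delta/(5H)$.

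Let $\bar R$ be the agent's largest regret over $\mathcal M_\delta$ and the finitely many variants in Lemma 1. We may assume $\bar R\le\rho$. On $\mathcal M_\delta$, define three counts.

- $T_1$ counts costly episodes. Regret equals the expected sum of gaps, so (G2) gives $\mathbb ET_1\le16\bar R$.
- $T_2$ counts episodes that are irregular or unresolved. Lemma 1 gives $\mathbb ET_2\le D+3KH(16\bar R+6)$.
- $T_3$ counts episodes that are regular, resolved, low and straight. Lemma 2 gives $\mathbb ET_3\le Mk^{1-H}$.

The definition of $\rho$ implies $KH\rho\le M^2/\rho^2$ and $Mk^{1-H}\le M^2/\rho^2$. Also $\rho\ge1$ and $D\le\rho$. For $T=T_1+T_2+T_3$, we obtain
$$\mathbb ET\le130M^2/\rho^2\le p_0n/2 .$$
Let $\mathcal E$ be the event of Lemma 3. By Markov's inequality, $\mathcal E\cap\{T<n\}$ has probability at least $p_0/2$.

On this event there are fewer than $2n$ probes. Indeed, suppose otherwise, and consider the probes numbered $n+1,\dots,2n$. Each starts with $n\le N_{\mathsf C}\le2n$ and $N_{\mathsf L},N_{\mathsf R}\le T_1<n$, so it is low. Each is also costly or straight, so it is counted in $T$. This gives $T\ge n$, a contradiction.

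An episode that is not a probe plays some exit, and its first exit is played at $\mathsf C$. By (G1),
$$\bar R\ge\frac{p_0}2\,\delta(M-2n)\ge\frac{p_0\delta M}4\ge c\rho.\qquad\blacksquare$$

## Appendix B: Proofs of Theorems 2–4

Fix an episode of Algorithm 1 and define the Bellman error
$$e_h(s,a)=\mathbb E[r_h+W_{h+1}(s_{h+1})\mid s,a]-Q_h(s,a).$$
For every action, $W_h=Q_h+\Delta_h+b_h$. Telescoping gives, for any policy $\pi$,
$$W_1(s_1)-V_1^\pi(s_1)=\mathbb E^\pi\sum_{h=1}^H\big(\Delta_h(s_h,a_h)+b_h(s_h)-e_h(s_h,a_h)\big). \tag{2}$$

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). If $\|x_i\|_2\le1$ and $G_i=I+\sum_{j<i}x_jx_j^\top$, it gives $\sum_{i\le M}\|x_i\|^2_{G_i^{-1}}\le2d\log(1+M/d)$. Hence, along every run,
$$\sum_{m,h}\|\phi(s_h^m)\|^2_{A_h^{-1}}\le2Hd\iota,\qquad\sum_{m,h}u_h^2\le HE,\qquad\sum_{m,h}u_h\le H\sqrt{EM}, \tag{3}$$
where $u_h$ is evaluated at $(s_h^m,a_h^m)$ with the matrices of episode $m$.

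Call an episode *good* if the conclusions of Lemma 4 hold in it. This is determined before the episode starts. The other episodes contribute at most $H$ to $R_M$. In good episodes we bound the regret by conditional expectations of nonnegative quantities, which we then sum over all episodes using Equation 3.

*Proof of Theorem 2.* If $\epsilon=1$, the claim follows from $R_M\le HM$. Otherwise, Lemma 5 and Equation 2 bound the regret of a good episode by $\mathbb E^\pi\sum_h(\Delta_h+b_h+u_h)$. The actor has $\mathbb E^\pi\Delta_h\le\epsilon B$. By Cauchy–Schwarz and Equation 3,
$$\sum_{m,h}b_h\le\alpha H\sqrt{2dM\iota}=H\sqrt{5EM/\epsilon}.$$
Therefore
$$R_M\le H+\epsilon BHM+H\sqrt{5EM/\epsilon}+H\sqrt{EM}.$$
Our choice of $\epsilon$ gives $E=2C_1B^2\epsilon^3M$, so the right side is at most $CH^3\epsilon M$. $\blacksquare$

*Proof of Theorem 3.* We show that $R_M\le CH\iota\epsilon M$, which is the stated bound. This is trivial if $\epsilon>B$, so assume $\epsilon\le B$.

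Let $\pi^*$ be a deterministic optimal policy. For a trajectory, put
$$Y=\sum_he_h,\qquad G=\max\{\epsilon,\Delta_1,\dots,\Delta_H\}.$$
We have $\sum_h\Delta_h\ge G-\epsilon$ and $Y\le G+Y^2/(4G)$. Equation 2 for $\pi^*$, with $b_h=0$, gives
$$V_1^*(s_1)-W_1(s_1)\le\epsilon+\mathbb E^{\pi^*}\frac{Y^2}{4G}.$$

If $U\le\epsilon/G$, the actor permits every action of the trajectory. The probability of the trajectory under the agent's policy $\pi$ is thus at least $K^{-H}\epsilon/G$ times its probability under $\pi^*$. In a good episode it follows that
$$\mathbb E^{\pi^*}\frac{Y^2}G\le\frac{K^H}\epsilon\,\mathbb E^\pi Y^2\le\frac{K^HH}\epsilon\,\mathbb E^\pi\sum_hu_h^2 .$$

For the agent's own trajectory,
$$\mathbb E^\pi\Delta_h\le\mathbb E\min\{B,\epsilon/U\}=\epsilon\big(1+\log(B/\epsilon)\big)\le C\epsilon\iota .$$
Add Equation 2 for $\pi$ and sum over episodes:
$$R_M\le H+CH\iota\epsilon M+\frac{K^HH^2E}{4\epsilon}+H\sqrt{EM}\le CH\iota\epsilon M.\qquad\blacksquare$$

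*Proof of Theorem 4.* Every action $a$ that Agent III can play satisfies
$$\Delta_h(s,a)+b_h(s)=W_h(s)-Q_h(s,a)\le u_h(s,a^+).$$
Since $\pi(a^+\mid s)\ge1/K$, we have $u_h(s,a^+)^2\le K\sum_a\pi(a\mid s)u_h(s,a)^2$. Lemma 5, Equations 2 and 3, and Cauchy–Schwarz now give
$$R_M\le H+(\sqrt K+1)H\sqrt{EM}.\qquad\blacksquare$$

## Appendix C: Lemmas

### C.1 Lemmas for the Lower Bound

**Lemma 1.** *There are finitely many variants of $\mathcal M_\delta$, differing from it only in rewards and satisfying Assumptions 1 and 2, with the following property. If an algorithm has regret at most $\bar R$ on all of them, then its expected number of unresolved episodes on $\mathcal M_\delta$ is at most $3KH(16\bar R+6)$.*

*Proof.* Fix a noiseless pair $(h,a)$ and a state $s_0$. Define
$$g=\tfrac38\phi_2\ \text{ if }s_0=\mathsf L,\qquad g=\tfrac38\phi_1\ \text{ if }s_0=\mathsf R,\qquad g=\tfrac38(\phi_1-\phi_2)\ \text{ if }s_0=\mathsf C.$$
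The variant adds $g(s)$ to the reward of $a$ at step $h$. Rewards remain linear and lie in $[0,1]$. Moreover, $g(s_0)=0$, and $g$ attains its maximum $3/8$ at some $x\in\{\mathsf L,\mathsf R\}$.

Let $V^*$ be the optimal initial value in $\mathcal M_\delta$. Consider the policy that exits at step 1, reaches $x$ at step $h$ through zero-gap exits, plays $a$, and then acts optimally for $\mathcal M_\delta$. By (G1) and (G3), its value in the variant is at least
$$V^*-2\delta-\tfrac14+\tfrac38\ge V^*+\tfrac1{16}.$$

Call an episode a *hit* if it plays $a$ at step $h$ in a state other than $s_0$. Transitions are deterministic, so the mean rewards along any trajectory of the variant sum to at most $V^*+\frac38\mathbf 1\{\text{hit}\}$. The conditional regret of episode $m$ is therefore at least $\frac1{16}-\frac38p_m$, where $p_m$ is its conditional probability of a hit. It is also nonnegative.

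Let $\tau$ be the index of the first hit, or $M$ if there is none. The event $\{m\le\tau\}$ is determined before episode $m$, and $\mathbb E\sum_{m\le\tau}p_m\le1$. Summing over $m\le\tau$ gives $\bar R\ge\mathbb E\tau/16-3/8$, so $\mathbb E\tau\le16\bar R+6$.

The two MDPs generate identical histories up to and including the choice of the first hit action. Hence $\tau$ has the same law in both. Finally, if episode $m$ is unresolved, then $m\le\tau$ for one of the at most $3KH$ triples $(h,a,s_0)$. $\blacksquare$

**Lemma 2.** *Let $\xi\le\delta/(5H)$. On $\mathcal M_\delta$, a regular, resolved and low episode is straight with conditional probability at most $k^{1-H}$.*

*Proof.* Write $\widetilde Q_h(s,a)=\theta_{h,a}^\top\phi(s)$, so that $|Q_h-\widetilde Q_h|\le\xi$.

*Step 1: the noiseless heads are exact.* For a noiseless pair with next state $s'$, the targets $r(s,a)+W_{h+1}(s')$ are linear in $\phi(s)$ and lie in $I_h$. The minimum of Equation 1 is thus zero. Any two of the three embeddings span $\mathbb R^2$, and the episode is resolved. Hence
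$$\widetilde Q_h(s,a)=r(s,a)+W_{h+1}(s')\quad\text{for all }s. \tag{4}$$

*Step 2: the noisy head is too small at $\mathsf C$.* Let $\omega=W_{H+1}(\mathsf C)$ and $z_s=\widetilde Q_H(s,\text{stay})-\omega-\frac12+\delta$. Then $z_{\mathsf C}=(z_{\mathsf L}+z_{\mathsf R})/2$. Up to a constant, the loss of this head is
$$\sum_s\big(N_sz_s^2-2S_s(N_s)z_s\big).$$
Suppose $z_{\mathsf C}\ge0$. By symmetry, assume $z_{\mathsf L}\ge0$. The derivative of the loss in $z_{\mathsf L}$, with $z_{\mathsf R}$ fixed, is
$$2N_{\mathsf L}z_{\mathsf L}+N_{\mathsf C}z_{\mathsf C}-2S_{\mathsf L}(N_{\mathsf L})-S_{\mathsf C}(N_{\mathsf C}).$$
It is positive because the episode is low. The feasible set is $I_H\times I_H$, with $\omega\in I_H$ and $\widetilde Q_H(\mathsf L,\text{stay})>\omega$. A small decrease of $z_{\mathsf L}$ is therefore feasible and lowers the loss, a contradiction. We conclude that $\widetilde Q_H(\mathsf C,\text{stay})<\omega+\frac12-\delta$.

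*Step 3: no bonus repairs the ranking.* Put $\overline W_{H+1}=\omega$, and $\overline W_h=\max\{W_h(\mathsf L),W_h(\mathsf R)\}$ for $h\le H$. We claim that for $h=H,\dots,2$,
$$\widetilde Q_h(\mathsf C,\text{stay})<\tfrac12+\overline W_{h+1}-2\xi. \tag{5}$$
Step 2 proves this for $h=H$. Suppose it holds for some $h\ge3$. All four exit types occur, so Equations 4 and 5 give
$$V_h(\mathsf C)\le\tfrac12+\overline W_{h+1}+\xi,\qquad\min\{V_h(\mathsf L),V_h(\mathsf R)\}\ge\tfrac58+\overline W_{h+1}-\xi .$$
Quasi-convexity gives $b_h(\mathsf C)\le\max\{b_h(\mathsf L),b_h(\mathsf R)\}$. Consequently $W_h(\mathsf C)\le\overline W_h-\frac18+2\xi$. By Equation 4,
$$\widetilde Q_{h-1}(\mathsf C,\text{stay})=\tfrac58-\tfrac\delta H+W_h(\mathsf C)\le\tfrac12+\overline W_h+2\xi-\tfrac\delta H<\tfrac12+\overline W_h-2\xi .$$
This completes the induction.

At each step $h\ge2$, at least $k-1$ exits have $\widetilde Q_h(\mathsf C,a)=\frac12+\overline W_{h+1}$. By Equation 5, they all have strictly larger $Q_h$ than stay. The actor rule then gives stay conditional probability at most $1/k$ at $\mathsf C$. Multiply over $h=2,\dots,H$. $\blacksquare$

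**Lemma 3.** *There are absolute constants $p_0,n_0>0$ with the following property. If $n\ge n_0$ and $\delta=1/(32\sqrt n)$, there is an event $\mathcal E$ of probability at least $p_0$ on which every episode that starts with $n\le N_{\mathsf C}\le2n$ and $N_{\mathsf L},N_{\mathsf R}\le n$ is low.*

*Proof.* Let $Z_s(j)=S_s(j)-3\delta j$ be the centered sums. Define $\mathcal E$ by the four independent conditions
$$\max_{j\le n}|Z_{\mathsf L}(j)|\le\sqrt n,\qquad\max_{j\le n}|Z_{\mathsf R}(j)|\le\sqrt n,$$
$$\max_{n\le j\le2n}|Z_{\mathsf C}(j)-Z_{\mathsf C}(n)|\le\sqrt n,\qquad Z_{\mathsf C}(n)\le-4\sqrt n .$$
Each of the first three has probability at least $3/4$ by Kolmogorov's inequality. The probability of the fourth tends to a positive constant, since $Z_{\mathsf C}(n)/\sqrt n$ converges in law to $N(0,1/4)$.

Because $6\delta n<\sqrt n/5$, on $\mathcal E$ such an episode has $S_{\mathsf C}\le-2.8\sqrt n$ and $2\max\{S_{\mathsf L},S_{\mathsf R}\}\le2.2\sqrt n$. $\blacksquare$

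### C.2 Lemmas for the Upper Bounds

**Lemma 4.** *Under Assumptions 1 and 2, for each of the three agents, the following holds with probability at least $1-1/M$ for all $m,h,s,a$:*

1. *$|e_h(s,a)|\le u_h(s,a)$.*
2. *For Agent I, also $|e_h(s,a)|\le\alpha\|\phi(s)\|_{A_h^{-1}}$.*

*Proof.* For $h\le H$, every $W_h$ produced by Algorithm 1 belongs to the class $\mathcal W_h$ of functions
$$s\mapsto\max_a\big\{\theta_a^\top\phi(s)+\min(H,\|\Sigma_a\phi(s)\|_2)\big\},$$
where $0\le\theta_a^\top\phi\le B_h$ on $\mathcal S$ and $\|\Sigma_a\|_{\rm op}\le3\sqrt{K\Gamma M}$. Put $\mathcal W_{H+1}=\{0\}$. Let $\mathcal V$ be the class of linear functions $\nu^\top\phi$ bounded by $B$ in absolute value. Assumption 2 gives $\|\nu\|_2^2\le dB^2$ for these functions.

By the volumetric bound, each class contains a sup-norm $(1/M)$-net of log-size $O(Kd^2(\iota+\log C_1))$. We give each event below failure probability $\sigma$, chosen so that a union bound over steps, actions and net points totals at most $1/M$. Thus $\log(1/\sigma)=O(Kd^2(\iota+\log C_1))$. For large $C_1$,
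$$2B^2\log(1/\sigma)+14B+dB^2\le\Gamma. \tag{6}$$

*Part 1.* Fix $h,a$ and net points $W\in\mathcal W_{h+1}$ and $\nu^\top\phi\in\mathcal V$. Let $\theta_W^\top\phi$ be the exact backup of $W$ given by Assumption 1. Put
$$x_i=\nu^\top\phi(s_h^i),\qquad\eta_i=r_h^i+W(s_{h+1}^i)-\theta_W^\top\phi(s_h^i),$$
and let $\sum'$ run over $i<m$ with $a_h^i=a$. For these indices, $\eta_i$ is conditionally centered and lies in an interval of length at most $B$. By Hoeffding's lemma,
$$\exp\Big(\frac2{B^2}\sum\nolimits'\eta_ix_i-\frac1{2B^2}\sum\nolimits'x_i^2\Big)$$
is a supermartingale. Ville's inequality gives, for all $m$,
$$4\sum\nolimits'\eta_ix_i-\sum\nolimits'x_i^2\le2B^2\log(1/\sigma).$$
Moving off the nets changes each $\eta_i$ by at most $2/M$ and each $x_i$ by at most $1/M$. The inequality therefore holds on the full classes after adding $14B$.

Now take $W=W_{h+1}$ and $\nu=\theta_{h,a}-\theta_W$, so that $e_h(s,a)=-\nu^\top\phi(s)$. The vector $\theta_W$ is feasible in Equation 1. Hence $\nu^\top\phi\in\mathcal V$ and $\sum'x_i^2\le2\sum'\eta_ix_i$. It follows that
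$$\sum\nolimits'x_i^2\le2B^2\log(1/\sigma)+14B .$$
Equation 6 gives $\|\nu\|^2_{A_{h,a}}\le\Gamma$, and Cauchy–Schwarz proves Part 1.

*Part 2.* Agent I plays $a$ with conditional probability at least $\epsilon/K$. For $y\in[0,1]$ we have $1-e^{-y}\ge y/2$. So, for each net point of $\mathcal V$,
$$\exp\Big(\frac\epsilon{2KB^2}\sum_{i<m}x_i^2-\frac1{B^2}\sum\nolimits'x_i^2\Big)$$
is a supermartingale. Ville's inequality and the net give, uniformly over $\mathcal V$ and $m$,
$$\frac\epsilon{2K}\sum_{i<m}x_i^2\le\sum\nolimits'x_i^2+B^2\log(1/\sigma)+4B .$$
For the vector $\nu$ of Part 1, the right side is at most $2\Gamma$. Hence $\|\nu\|^2_{A_h}\le4K\Gamma/\epsilon+dB^2\le\alpha^2$. Apply Cauchy–Schwarz again. $\blacksquare$

**Lemma 5.** *In a good episode of Agent I or Agent III, $W_h\ge V_h^*$ for all $h$.*

*Proof.* Use backward induction from $W_{H+1}=0$. Let $a^*$ be optimal at $(h,s)$. By construction, $W_h(s)\ge Q_h(s,a^*)+w_h(s,a^*)$.

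If $w_h(s,a^*)=H$, then $W_h(s)\ge H\ge V_h^*(s)$ because $Q_h\ge0$. Otherwise Lemma 4 gives $w_h(s,a^*)\ge e_h(s,a^*)$, and
$$W_h(s)\ge\mathbb E[r_h+W_{h+1}(s_{h+1})\mid s,a^*]\ge V_h^*(s).\qquad\blacksquare$$

## Appendix D: Limitations

Definition 1 idealizes CAE. The embedding is fixed, and bonuses and targets are recomputed on the whole buffer before each episode. Our results do not address the theorem that Li (2026) states for state–action embeddings.

The lower bound uses at least five actions and noisy rewards, whereas the model in Li (2026) has deterministic rewards. It does not cover the concatenation proxy or bonuses that change within an episode. Ridge shrinkage in the critic, value clipping and soft backups are covered only when their effect fits the $(\xi,D)$ allowance.

We have not optimized the polynomial factors in $d,K,H$. In the exponential branch, the base is determined only to lie between $\lceil K/2\rceil$ and $K$.
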